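# Competing with the Clairvoyant Optimum in Online Learning with Memory and Non-stochastic Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Online Convex Optimization (OCO) with memory and online non-stochastic control against the *clairvoyant optimum*, the best sequence of decisions in hindsight. Competitive guarantees for control have so far relied on quadratic or strongly convex costs. For general convex Lipschitz costs, we determine the optimal competitive ratio of every known linear time-varying system, up to a factor that depends only on the dimension. The answer is a *Hankel ratio* $\kappa$, which compares the cost of removing a deviation with the cost of creating it. No controller has ratio below $\kappa$. A deterministic controller that uses no predictions has ratio at most $53n^2\kappa$, where $n$ is the total dimension of state and control. The factor $n^2$ is necessary in general, although a linear factor suffices for the ordinary switching cost. The main tool is a change of coordinates that turns any linear system into a sequence of Euclidean contractions, with distortion $O(n)$ for every horizon.

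## 1 Introduction

In Online Convex Optimization (OCO), a learner makes a sequence of decisions and is charged by convex losses that an adversary selects. When decisions have lasting effects, the loss also depends on earlier decisions. This leads to OCO with memory (Anava et al., 2015). It also leads to online non-stochastic control (Agarwal et al., 2019), where the memory is the state of a linear system driven by adversarial disturbances.

A fixed policy is a weak benchmark in a changing environment. Zhao et al. (2023) therefore introduced dynamic policy regret. They proved bounds of order $\sqrt{T(1+P_T)}$, up to logarithms, against comparators of path length $P_T$. Their controller competes with sequences of disturbance-action policies built on a strongly stable feedback. The natural end point of this program is to compete with *every* control sequence, by a guarantee that does not deteriorate with time:
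$$
\sum_{t=1}^T c_t(x_t,u_t)\;\le\;\rho\cdot\inf_{u^*_1,\dots,u^*_T}\sum_{t=1}^T c_t(x^*_t,u^*_t). \tag{1}
$$
The factor $\rho$ is the *competitive ratio*. For general convex costs, the basic known case is the integrator $x_{t+1}=x_t+u_t$ with control cost $\|u_t\|$. This is convex function chasing, whose ratio in dimension $d$ is $\Theta(d)$ (Sellke, 2020; Christianson, 2026). We ask which linear systems admit (1), and with what ratio.

There is one evident obstruction. The comparator may spend a little to reach some state before the adversary reveals that this state is needed. The learner must then catch up. Let $\kappa$ be the worst ratio between the cost of catching up and the cost of the preparation. We prove that this single surprise accounts for the whole competitive ratio, up to a factor quadratic in the dimension.

The difficulty comes from modes that decay slowly or not at all. Their memory cannot be truncated, and approximations made in successive rounds compound. We resolve this by choosing Euclidean coordinates for all rounds at once.

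Our contributions are as follows.

- For OCO with switching cost $\|y_t-A_ty_{t-1}\|$ on $\mathbb R^d$, where the $A_t$ are known contractions, we prove a ratio of $d+1$ in the Euclidean norm and $O(d^2)$ in every norm. We prove an $\Omega(d^2)$ lower bound in $\ell_1$.
- For non-stochastic control, we prove that the optimal ratio lies between $\kappa$ and $53n^2\kappa$. The system may be time-varying, underactuated or unstable, and the disturbances may be unbounded. The order $n^2$ is optimal.
- For controllable time-invariant systems in which control effort is charged, we show that the ratio stays bounded as $T\to\infty$ exactly when the modes that escape the state penalty are Lyapunov stable.

Section 2 reviews related work and Section 3 fixes notation. Sections 4 and 5 treat OCO with memory and control, and Section 6 concludes. The appendices contain all proofs.

## 2 Related Work

**OCO with Memory.** Anava et al. (2015) bound static policy regret through the switching cost. Zhao et al. (2023) treat changing comparators, and Qiu et al. (2026) treat unbounded domains. Shi et al. (2020) obtain competitive ratios for a linear memory model with strongly convex losses and a squared Euclidean switching cost.

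**Online Non-stochastic Control.** Most work following Agarwal et al. (2019) bounds regret against a policy class; Xu (2026) allows general classes. Goel and Hassibi (2023) find the optimal competitive controller for known quadratic costs. Goel et al. (2023) combine its guarantee with low policy regret. Lin et al. (2021) prove competitive bounds for time-varying systems with predictions and smooth, strongly convex costs. To our knowledge, no earlier result characterizes the ratio for general convex costs.

**Convex Function Chasing.** Friedman and Linial (1993) introduced convex body chasing, and Bubeck et al. (2019) gave the first finite ratio in every dimension. Argue et al. (2020) obtained $O(d)$ in Euclidean space. Sellke (2020) obtained $d+1$ for functions in every norm, using the functional Steiner point. Christianson (2026) proved a matching $\Omega(d)$ bound in every norm. These results concern the case $A_t=I$ of Section 4.

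**More Discussions.** We build on several earlier ideas.

1. The rule in Section 4.1 is Sellke's. The new step there is Lemma 9.
2. Lemma 10 is a time-varying counterpart of the bound on peak gain by Hankel singular values (Boyd and Doyle, 1987).
3. The separation argument for Theorem 2 follows the standard method for factoring through a Hilbert space (Pisier, 1986).
4. Our quadratic lower bound adapts the random race between two branches that Bubeck et al. (2023) use for layered graph traversal. Their graph is revealed online, whereas our dynamics must be announced in advance.
5. In linear-quadratic problems, Hankel norms are known to measure the price of causality, through Nehari's theorem (Sabag et al., 2021). Theorem 6 is an analogue for adversarial convex costs.

## 3 Preliminaries

**Problem Setup.** Fix a norm $\|\cdot\|$ on $\mathbb R^d$ and known matrices $A_1,\dots,A_T$. The learner starts at $y_0=0$. In round $t$ it sees a convex function $f_t:\mathbb R^d\to[0,\infty)$, chooses $y_t$, and pays
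$$
f_t(y_t)+\|y_t-A_ty_{t-1}\|. \tag{2}
$$
Seeing $f_t$ first is necessary here, since it may be arbitrarily steep. Section 5 removes this lookahead for Lipschitz losses and allows longer memory.

**Competitive Ratio.** Let $\mathrm{OPT}$ be the infimum of the total cost over all decision sequences. A possibly randomized algorithm is *$\rho$-competitive*, for $\rho\ge1$, if its expected cost is at most $\rho\,\mathrm{OPT}+\beta$ on every input. The constant $\beta$ may depend on anything known in advance. We write $\mathrm{CR}$ for the infimum of achievable $\rho$. Our algorithms are deterministic and have $\beta=0$, so their guarantees also hold against adaptive adversaries.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm nuc}$ for the Euclidean operator and nuclear norms, and $\dagger$ for the pseudoinverse. A seminorm on a finite-dimensional space attains its minimum on every affine subspace. We use this fact without further comment.

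**Functional Steiner Point.** Let $\mathbb E_{\mathbb B}$ and $\mathbb E_{\mathbb S}$ denote averages over the Euclidean unit ball and sphere. Let $\mathcal H$ be the set of bounded, lower semicontinuous, convex functions on the closed ball. Each $h\in\mathcal H$ is absolutely continuous on every chord, with uniformly bounded variation. Integrating along chords gives
$$
\operatorname{st}(h):=d\,\mathbb E_{\mathbb S}[h(\theta)\,\theta]=\mathbb E_{\mathbb B}[\nabla h(\theta)]. \tag{3}
$$

## 4 OCO with Memory

We first handle Euclidean contractions, and then reduce the general problem to that case.

### 4.1 A Gentle Start: Euclidean contractions

Suppose that round $t$ reveals a convex $f_t:\mathbb R^d\to[0,\infty)$, a vector $b_t$, and a matrix $M_t$ with $\|M_t\|_{\rm op}\le1$. For a sequence with $v_0=0$, put
$$
J_t(v)=\sum_{s\le t}\big(f_s(v_s)+|v_s-M_sv_{s-1}-b_s|\big).
$$
The learner plays
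$$
y_t=\operatorname{st}(h_t),\qquad h_t(\theta)=\sup_{v}\big\{\langle\theta,v_t\rangle-J_t(v)\big\}. \tag{4}
$$

**Theorem 1.** *With $W=\inf_vJ_T(v)$, rule (4) satisfies*
$$
\sum_{t=1}^T f_t(y_t)\le W,\qquad\sum_{t=1}^T|y_t-M_ty_{t-1}-b_t|\le d\,W.
$$

These are the constants that Sellke (2020) obtains for $M_t=I$. The Steiner point does not commute with a contraction, so the dynamics force extra movement. However, a contraction also lowers the spherical average of $h_t$, and this decrease pays for the extra movement.

### 4.2 Challenge: general norms and marginal stability

For problem (2), define the *transient gain*
$$
\mu=\max_{1\le s\le t\le T}\|A_tA_{t-1}\cdots A_{s+1}\|,
$$
where the norm is the induced one and the empty product is $I$. To use Theorem 1, we need Euclidean norms that are close to $\|\cdot\|$ and make each $A_t$ a contraction.

John's ellipsoid gives closeness, but each step may then expand by a factor $\sqrt d$, even when $\mu=1$. These factors multiply over time. The reachability Gramian gives exact contractions, but its distortion is already $\sqrt T$ for $A_t=I$. We need exact contractions together with a distortion that is independent of $T$.

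### 4.3 Enforcing Contraction: a Euclidean model of the memory

We state the result in enough generality for Section 5. Let $Z_0=\{0\}$, and let $Z_1,\dots,Z_T$ be vector spaces of dimension at most $n$. Let $R_t\subseteq Z_{t-1}\times Z_t$ be a subspace of allowed transitions that projects onto $Z_t$. Let $\ell_t$ be a seminorm on $R_t$.

A *path* is a sequence with $z_0=0$ and $(z_{s-1},z_s)\in R_s$ for every $s$. The *arrival cost* of $z\in Z_t$ is
$$
\|z\|_t^-=\min\Big\{\sum_{s\le t}\ell_s(z_{s-1},z_s):\ z_0,\dots,z_t\text{ is a path with }z_t=z\Big\}. \tag{5}
$$

**Theorem 2.** *There are linear maps $\Gamma_t:Z_t\to\mathbb R^n$ and matrices $M_t$ with $\|M_t\|_{\rm op}\le1$ such that*
$$
\|z\|_t^-\le|\Gamma_tz|\qquad\text{for all }z\in Z_t, \tag{6}
$$
$$
|\Gamma_tz-M_t\Gamma_{t-1}z'|\le2\pi n\,\ell_t(z',z)\qquad\text{for all }(z',z)\in R_t. \tag{7}
$$
*Moreover, $M_t=P_tM_tP_{t-1}$, where $P_t$ is the orthogonal projection onto the range of $\Gamma_t$.*

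The proof is by duality. A certificate that no such maps exist defines a linear system that runs backward in time, gains no energy, and passes at most $n$ dimensions through each round. It remains to bound the entrywise absolute value of its input-output matrix. We do this with Hilbert's inequality, which avoids any loss in $T$.

Running rule (4) in the coordinates $\Gamma_t$ gives the following result.

**Theorem 3.** *For every norm and all known matrices $A_1,\dots,A_T$, problem (2) satisfies*
$$
\mu\;\le\;\mathrm{CR}\;\le\;1+2\pi d^2\mu .
$$

### 4.4 Optimal Dimension Dependence

Theorems 1 and 2 each contribute a factor $d$. Their product cannot be improved.

**Theorem 4.** *For every $d$ there are a horizon $T$ and known contractions $A_1,\dots,A_T$ of $\ell_1^d$ for which problem (2) has $\mathrm{CR}\ge d^2/648$. The losses can be taken to be $\ell_1$-distances to closed convex sets.*

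**Remark 1.** The worst ratio over all norms and known contractions is therefore $\Theta(d^2)$. Under Euclidean contractions it is at most $d+1$. So the choice of norm changes the order of the ratio, which does not happen when $A_t=I$. Theorem 4 also shows that the factor $n$ in (7) has the optimal order.

## 5 Online Non-stochastic Control

### 5.1 Problem Statement

**Problem Setting.** Consider the system
$$
x_{t+1}=A_tx_t+B_tu_t+w_t,\qquad x_1=0,
$$
whose matrices are known in advance. Write $z_t=(x_t,u_t)\in\mathbb R^n$, with $n=d_x+d_u$. In round $t$ the controller chooses $u_t$. *Afterwards* it observes the cost function $c_t$ and the disturbance $w_t$, and pays $c_t(z_t)$. The disturbances are arbitrary.

The class of costs is specified by known seminorms $\ell_t\le g_t$ on $\mathbb R^n$.

**Assumption 1 (convexity and Lipschitzness).** Each $c_t:\mathbb R^n\to[0,\infty)$ is convex, and $|c_t(z)-c_t(z')|\le g_t(z-z')$ for all $z,z'$.

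**Assumption 2 (minimum charge).** $c_t(z)\ge\ell_t(z)$ for all $z$.

A typical cost is $\lambda\|u\|$ plus an arbitrary nonnegative convex Lipschitz function. The seminorm $\ell_t$ may be degenerate or zero. Our result says exactly which minimum charges make competition possible.

**Hankel Ratio.** Call a trajectory *free* if it obeys the dynamics with zero disturbances. Let $Z_t$ be the subspace of values $z_t$ of free trajectories with $x_1=0$. Let $R_t\subseteq Z_{t-1}\times Z_t$ consist of the consecutive pairs of these trajectories, with $z_0=0$. Define the arrival cost by (5), with $\ell_t(z',z)=\ell_t(z)$. The *recovery cost* of $z\in Z_t$ is
$$
\|z\|_t^+=\min\Big\{\sum_{s=t}^Tg_s(z_s):\ z_t,\dots,z_T\text{ is free and }z_t=z\Big\}.
$$

**Definition 1.** The *Hankel ratio* $\kappa$ is the least $k\ge1$ such that $\|z\|_t^+\le k\|z\|_t^-$ for all $t$ and all $z\in Z_t$. If there is no such $k$, then $\kappa=\infty$.

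This quantity compares two deterministic optimal control problems. It involves no adversary.

### 5.2 Reduction to OCO with Memory

Assume $\kappa<\infty$. Take $\Gamma_t$ and $M_t$ from Theorem 2. Fix $\varepsilon\in(0,1]$, and put $\alpha=2\pi n$ and $\eta=\varepsilon/(n\kappa)$.

Let $\zeta_t$ be the state-control pair produced by zero controls under the actual disturbances. It is known before round $t$. The trajectories of the system are exactly the sums of $\zeta$ and a path. For $z\in Z_t$, define
$$
\phi_t(z)=\min\{\ell_{t+1}(\zeta_{t+1}+z''):(z,z'')\in R_{t+1}\},\qquad F_t(z)=\eta\,c_t(\zeta_t+z)+2\alpha\,\phi_t(z),
$$
with $\phi_T=0$. Thus $\phi_t$ is the charge that can no longer be avoided in the next round. Both functions are finite, convex, and known at the end of round $t$.

Finally, choose $(p_t',p_t)\in R_t$ to minimize $\ell_t(\zeta_t+p_t)$, and put $b_t=\Gamma_tp_t-M_t\Gamma_{t-1}p'_t$.

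> **Algorithm 1.** Set $\hat z_0=0$. For $t=1,\dots,T$:
>
> 1. Let $\tilde z_t$ attain the minimum in $\phi_{t-1}(\hat z_{t-1})$.
> 2. Play the control component of $\tilde z_t-\sum_{s<t}e^s_t$.
> 3. Observe $c_t$ and $w_t$. Give $M_t$, $b_t$ and $f_t=F_t\circ\Gamma_t^\dagger$ to rule (4), and receive $y_t$.
> 4. Set $\hat z_t=\Gamma_t^\dagger y_t$. Let $e^t_t,\dots,e^t_T$ be a free trajectory that attains $\|\hat z_t-\tilde z_t\|_t^+$.

The sequence $\hat z_t$ is a target that is chosen after the cost is seen and is allowed to jump. The controller follows this target and removes the error from each jump along a cheapest recovery trajectory.

### 5.3 Competitive Ratio of Online Non-stochastic Control

**Theorem 5.** *Suppose Assumption 1 holds and $\kappa<\infty$. For every control sequence, with trajectory $z^*_t$ under the same disturbances, Algorithm 1 satisfies*
$$
\sum_{t=1}^Tc_t(z_t)\le(1+\varepsilon)\sum_{t=1}^Tc_t(z^*_t)+\frac{51\,n^2\kappa}{\varepsilon}\sum_{t=1}^T\ell_t(z^*_t).
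$$

Adding Assumption 2 gives our main result.

**Theorem 6.** *For every system, every horizon and all seminorms $\ell_t\le g_t$, the optimal ratio over disturbances and costs satisfying Assumptions 1 and 2 obeys*
$$
\kappa\;\le\;\mathrm{CR}\;\le\;53\,n^2\kappa .
$$
*For every $d$ there is an instance with $d_x=d_u=d$, $\kappa\le5$ and $\mathrm{CR}\ge d^2/648$.*

**Remark 2.** Theorem 5 is also a dynamic regret bound. Suppose the comparator has cost at most $J$ and satisfies $\sum_t\ell_t(z_t^*)\le P$. Tuning $\varepsilon$ gives regret $O(n\sqrt{\kappa JP}+n^2\kappa P)$, with no diameter and no explicit dependence on $T$. This does not subsume the OCO bound of Zhao et al. (2023), which is dimension-free and needs no tuning to the comparator.

For time-invariant systems, the ratio can be read off a Jordan form.

**Corollary 7.** *Let $(A_t,B_t)=(A,B)$ be controllable, let $\ell_t(x,u)=|Cx|+|u|$, and let $g_t$ be a fixed norm with $g_t\ge\ell_t$. Let $A_0$ be the restriction of $A$ to the unobservable subspace $\bigcap_{i\ge0}\ker CA^i$. Then, with constants independent of $T$,*
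$$
\mathrm{CR}=\Theta\Big(1+\max_{0\le t\le T}\|A_0^t\|_{\rm op}\Big).
$$

So the ratio is bounded exactly when the powers of $A_0$ are bounded. Otherwise it is $\Theta(T^{j-1}r^T)$, where $r\ge1$ is the spectral radius of $A_0$ and $j$ is the size of the largest Jordan block with an eigenvalue of modulus $r$. When $C=0$, an undamped oscillator has a bounded ratio, while a double integrator has ratio $\Theta(T)$.

We also obtain a result for memory of length $m$, without lookahead.

**Corollary 8.** *Suppose the learner chooses $y_t\in\mathbb R^d$ before seeing $f_t$, with $y_s=0$ for $s\le0$, and pays*
$$
f_t(y_{t-m},\dots,y_t)+\lambda\Big\|y_t-\sum_{i=1}^mD_{t,i}y_{t-i}\Big\|.
$$
*Here $\lambda>0$, and $f_t\ge0$ is jointly convex and $L$-Lipschitz in each argument. The matrices are known, and $D=\max\{1,\max_{t,i}\|D_{t,i}\|\}$. Let $\mu$ be the largest value of $\max_t\|v_t\|$ over sequences with $\sum_t\|v_t-\sum_iD_{t,i}v_{t-i}\|\le1$. Then*
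$$
L\mu/\lambda\;\le\;\mathrm{CR}\;\le\;53\,(m+1)^4d^2\,(D+L/\lambda)\,\mu .
$$

## 6 Conclusion

For convex Lipschitz costs, the price of controlling a linear system online is governed by the Hankel ratio. All further interaction with the adversary costs a factor $O(n^2)$, and some systems force this factor.

Three questions remain open. Theorem 2 uses the future dynamics, and we do not know whether Theorem 3 survives when the matrices are revealed online. We have not addressed computational efficiency. Finally, a similar characterization for convex costs of quadratic growth would connect these results with the linear-quadratic theory.

## Appendix A. Technical Lemmas

We use two classical inequalities.

*Hilbert's inequality* (Hardy et al., 1952). For nonnegative $P,Q\in L^2(0,\infty)$,
$$
\int_0^\infty\!\!\int_0^\infty\frac{P(\xi)Q(\chi)}{\xi+\chi}\,d\xi\,d\chi\le\pi\|P\|_2\|Q\|_2 .
$$

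*Khintchine's inequality* (Szarek, 1976). For independent uniform signs $\sigma_i$ and a real vector $a$, we have $\mathbb E|\sum_i\sigma_ia_i|\ge|a|/\sqrt2$.

**Lemma 9.** *If $h\in\mathcal H$ and $\|M\|_{\rm op}\le1$, then*
$$
|\operatorname{st}(h\circ M^\top)-M\operatorname{st}(h)|\le d\,\mathbb E_{\mathbb S}[h-h\circ M^\top].
$$
*Moreover, $\mathbb E_{\mathbb B}[h\circ M^\top]\le\mathbb E_{\mathbb B}[h]$.*

**Proof.** As $r\uparrow1$, the functions $h(r\,\cdot)$ converge to $h$ pointwise and boundedly. By mollification, each is a uniform limit of functions that are smooth and convex near the ball. So we may assume that $h$ is smooth. By continuity, we may then assume that $M$ is invertible.

Write $M=Oe^{-H}$ with $O$ orthogonal and $H\succeq0$. Since $\operatorname{st}(k\circ O^\top)=O\operatorname{st}(k)$, we may take $O=I$.

Put $k_\tau=h\circ e^{-\tau H}$ and $q_\tau=\operatorname{tr}(H\nabla^2k_\tau)\ge0$. Then $\partial_\tau k_\tau(\theta)=-\langle\theta,H\nabla k_\tau(\theta)\rangle$. The divergence theorem states that $d\,\mathbb E_{\mathbb S}\langle\theta,V\rangle=\mathbb E_{\mathbb B}[\operatorname{div}V]$. Applying it to $V=H\nabla k_\tau$ and to $V=\theta_iH\nabla k_\tau$ gives
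$$
\partial_\tau\big(d\,\mathbb E_{\mathbb S}[k_\tau]\big)=-\mathbb E_{\mathbb B}[q_\tau],\qquad
\partial_\tau\operatorname{st}(k_\tau)=-H\operatorname{st}(k_\tau)-\mathbb E_{\mathbb B}[\theta q_\tau].
$$
Solving the second equation, we obtain
$$
\operatorname{st}(k_1)-e^{-H}\operatorname{st}(k_0)=-\int_0^1e^{-(1-\tau)H}\,\mathbb E_{\mathbb B}[\theta q_\tau]\,d\tau .
$$
The length of this vector is at most $\int_0^1\mathbb E_{\mathbb B}[q_\tau]\,d\tau=d\,\mathbb E_{\mathbb S}[k_0-k_1]$. This proves the first claim.

In particular, $\mathbb E_{\mathbb S}[h\circ M^\top]\le\mathbb E_{\mathbb S}[h]$. Apply this to $h(r\,\cdot)$ and integrate over $r$ to get the second claim. ∎

**Lemma 10.** *Let $\Pi$ be a matrix whose rows $j$ and columns $i$ carry times $s_j,t_i\in\{1,\dots,T\}$, with $\Pi_{ji}=0$ whenever $s_j>t_i$. Let $H_r$ be the submatrix given by $s_j\le r\le t_i$. Then*
$$
\big\|(|\Pi_{ji}|)_{j,i}\big\|_{\rm op}\le2\pi\max_r\|H_r\|_{\rm nuc}.
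$$

**Proof.** It suffices to bound $\sum_{j,i}a_j|\Pi_{ji}|b_i$ for unit vectors $a,b$ with positive entries. Put
$$
m_r=\sum_{j:s_j=r}a_j^2+\sum_{i:t_i=r}b_i^2,\qquad m_{ji}=\sum_{r=s_j}^{t_i}m_r .
$$
Then $\sum_rm_r=2$, and
$$
\sum_{j,i}a_j|\Pi_{ji}|b_i=\sum_rm_r\sum_{j,i:\ s_j\le r\le t_i}\frac{a_jb_i}{m_{ji}}\,|\Pi_{ji}|. \tag{8}
$$

Fix $r$. For the rows of $H_r$, lay intervals $I_j$ of lengths $a_j^2$ end to end from $0$, in decreasing order of $s_j$. For its columns, likewise lay intervals $I'_i$ of lengths $b_i^2$ from $0$, in increasing order of $t_i$. If $\xi\in I_j$ and $\chi\in I'_i$, then $\xi+\chi\le m_{ji}$.

Given unit vectors $p,q$, let $P=|p_j|/a_j$ on $I_j$ and $Q=|q_i|/b_i$ on $I'_i$, with both zero elsewhere. These functions have $L^2$ norm one. Hilbert's inequality gives
$$
\sum_{j,i}\frac{a_jb_i}{m_{ji}}\,|p_j||q_i|\le\pi .
$$
Apply this to each term in the singular value decomposition of $H_r$. The inner sum in (8) is then at most $\pi\|H_r\|_{\rm nuc}$. ∎

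## Appendix B. Omitted Details for Section 4

### B.1 Proof of Theorem 1

Let $\beta_0=0$ and $\beta_t=M_t\beta_{t-1}+b_t$. Translating round $t$ by $-\beta_t$ subtracts $\langle\theta,\beta_t\rangle$ from $h_t$, and hence subtracts $\beta_t$ from $y_t$. So we may assume $b_t=0$.

Since the $M_s$ are contractions, $|v_t|\le\sum_{s\le t}|v_s-M_sv_{s-1}|$. Hence $-\sum_{s\le t}f_s(0)\le h_t\le0$ on the ball, and $h_t\in\mathcal H$. For $|\theta|<1$, the same inequality shows that the objective in (4) tends to $-\infty$ as $v$ grows, so the supremum is attained. The endpoint $v_t$ of a maximizer is a subgradient of $h_t$ at $\theta$. It therefore equals $\nabla h_t(\theta)$ almost everywhere.

Put $h_0=0$ and $\bar h_t=h_{t-1}\circ M_t^\top$. For $|\theta|\le1$,
$$
\langle\theta,v_t\rangle-|v_t-M_tv_{t-1}|\le\langle M_t^\top\theta,v_{t-1}\rangle .
$$
It follows that $h_t\le\bar h_t$ on the closed ball, and that $f_t(\nabla h_t)\le\bar h_t-h_t$ almost everywhere inside it.

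**Bounding the Losses.** Equation (3), Jensen's inequality and Lemma 9 give
$$
f_t(y_t)\le\mathbb E_{\mathbb B}[\bar h_t-h_t]\le\mathbb E_{\mathbb B}[h_{t-1}-h_t].
$$

**Bounding the Switching Cost.** Equation (3) gives $|y_t-\operatorname{st}(\bar h_t)|\le d\,\mathbb E_{\mathbb S}[\bar h_t-h_t]$. Adding the bound of Lemma 9 yields
$$
|y_t-M_ty_{t-1}|\le d\,\mathbb E_{\mathbb S}[h_{t-1}-h_t].
$$

Both bounds telescope. By convexity, both averages of $h_T$ are at least $h_T(0)=-W$. ∎

### B.2 Proof of Theorem 2

Put $\alpha=2\pi n$, and fix coordinates on each $Z_t$.

**Reduction to Quadratic Forms.** It suffices to find positive semidefinite quadratic forms $Q_t$ on $Z_{t-1}\times Z_t$ such that
$$
\begin{aligned}
Q_t(z',z)&\le\alpha^2\ell_t(z',z)^2&&\text{for }(z',z)\in R_t,\\
Q_t(0,z)&\ge(\|z\|_t^-)^2&&\text{for }z\in Z_t,\\
Q_{t+1}(z,0)&\le Q_t(0,z)&&\text{for }z\in Z_t,\ t<T.
\end{aligned}\tag{9}
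$$
To see this, write $Q_t(z',z)=|G_tz-N_tz'|^2$ with linear maps $G_t,N_t$. Let $O_t$ map the range of $G_t$ isometrically into $\mathbb R^n$ and vanish on its orthogonal complement. Put $\Gamma_t=O_tG_t$. The second line of (9) gives (6).

The third line gives $|O_tN_tz'|\le|\Gamma_{t-1}z'|$. So $O_tN_t=M_t\Gamma_{t-1}$ for a contraction $M_t$ with $M_t=P_tM_tP_{t-1}$. The first line then gives (7).

**Duality.** Let $\mathcal S$ be the space of tuples of symmetric matrices, one on each $Z_{t-1}\times Z_t$. Each inequality in (9), and each positivity condition $-Q_t(p)\le0$, has the form $\langle Q,S\rangle\le\tau$ for a pair $(S,\tau)\in\mathcal S\times\mathbb R$. Let $\mathcal K$ be the set of finite sums of these pairs. It is a convex cone, because each pair is homogeneous of degree two in its defining vector.

The projection of $\mathcal K$ to $\mathcal S$ is onto. If not, some $Q\ne0$ would satisfy $\langle Q,S\rangle\le0$ on the whole projection. Each $Q_t$ would then be positive semidefinite, vanish on $R_t$, and satisfy the third line of (9). The subspaces $R_t$ and $Z_{t-1}\times\{0\}$ span $Z_{t-1}\times Z_t$. Induction from $Z_0=\{0\}$ would therefore give $Q=0$, a contradiction.

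We show below that
$$
(0,\tau)\in\mathcal K\quad\Longrightarrow\quad\tau\ge0. \tag{10}
$$
Together with surjectivity, this makes $\psi(S)=\inf\{\tau:(S,\tau)\in\mathcal K\}$ a finite sublinear functional. By the Hahn–Banach theorem, some linear functional $\langle Q,\cdot\rangle$ lies below $\psi$. This $Q$ is positive semidefinite and satisfies (9).

**A Backward System.** Consider a finite sum equal to $(0,\tau)$. At time $t$, collect the vectors used in the three lines of (9) as the columns of matrices $\binom{E'_t}{E_t}$, $V_t$ and $L_t$, respectively. Let $L_0$ and $L_T$ be empty.

Index the first family, over all times, by $j$. Let its times be $s_j$ and its $\ell$-costs be $a_j$. Index the second family by $i$, with vectors $v_i$ and times $t_i$. Then
$$
\tau=\alpha^2\sum_ja_j^2-\sum_i(\|v_i\|^-_{t_i})^2 . \tag{11}
$$
Define
$$
X_t=\begin{pmatrix}0&0\\L_t&V_t\end{pmatrix},\qquad
Y_t=\begin{pmatrix}-L_{t-1}&E'_t\\0&E_t\end{pmatrix}.
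$$
The $t$-th matrix component of the sum is $Y_tY_t^\top-X_tX_t^\top$ minus a positive semidefinite matrix, which comes from the positivity conditions. Since this component vanishes, $X_tX_t^\top\preceq Y_tY_t^\top$. Consequently $U_t=Y_t^\dagger X_t$ satisfies
$$
X_t=Y_tU_t,\qquad\|U_t\|_{\rm op}\le1,\qquad\operatorname{rank}U_t\le\operatorname{rank}X_t\le n.
$$

Given coefficient vectors $\omega_t$ for the columns of $V_t$, run the recursion
$$
(\xi_{t-1},\nu_t)=U_t(\xi_t,\omega_t),\qquad t=T,\dots,1.
$$
Here $\xi_t$ and $\nu_t$ are coefficient vectors for $L_t$ and $E_t$, and $\xi_T$ is empty. The recursion defines a linear map $\nu=\Pi\omega$ with three properties.

- Summing $|\xi_{t-1}|^2+|\nu_t|^2\le|\xi_t|^2+|\omega_t|^2$ over $t$ gives $\|\Pi\|_{\rm op}\le1$.
- The output $\nu_s$ depends only on inputs at times $t\ge s$.
- If $\omega$ vanishes before time $r$, then $(\nu_s)_{s\le r}$ is a linear function of $U_r(\xi_r,\omega_r)$. So the submatrix $H_r$ of Lemma 10 has rank at most $n$.

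Thus $\|H_r\|_{\rm nuc}\le n$, and Lemma 10 gives $\|(|\Pi_{ji}|)\|_{\rm op}\le\alpha$.

**Extracting Paths.** The identity $X_s=Y_sU_s$ says that
$$
E'_s\nu_s=L_{s-1}\xi_{s-1},\qquad E_s\nu_s=L_s\xi_s+V_s\omega_s .
$$
Let $\omega$ be the $i$-th coordinate vector, and put $z_s=E_s\nu_s$. Since $\xi_{t_i}=0$, we have $z_{t_i}=v_i$. For $s<t_i$, we have $z_s=L_s\xi_s=E'_{s+1}\nu_{s+1}$. So each pair $(z_{s-1},z_s)$ with $s\le t_i$ is a linear combination of elements of $R_s$, with coefficients $\nu_s$.

This is a path that ends at $v_i$. By the triangle inequality,
$$
\|v_i\|^-_{t_i}\le\sum_j|\Pi_{ji}|\,a_j .
$$
Squaring and summing over $i$ shows that (11) is nonnegative. This proves (10). ∎

### B.3 Proof of Theorem 3

**Upper Bound.** Apply Theorem 2 with $Z_t=\mathbb R^d$, $R_t=Z_{t-1}\times Z_t$ and $\ell_t(z',z)=\|z-A_tz'\|$. Put $\alpha=2\pi d$.

Unrolling a path gives $\|z\|\le\mu\|z\|_t^-$. Combining this with (6), and with (7) at $z'=0$, we obtain
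$$
\|z\|/\mu\le|\Gamma_tz|\le\alpha\|z\| .
$$
Taking $z=A_tz'$ in (7) gives $M_t\Gamma_{t-1}=\Gamma_tA_t$ on $Z_{t-1}$. Hence $\Gamma_tz-M_t\Gamma_{t-1}z'=\Gamma_t(z-A_tz')$.

Run rule (4) with $b_t=0$ and losses $\alpha f_t\circ\Gamma_t^{-1}$, and map its outputs back by $\Gamma_t^{-1}$. The value in Theorem 1 satisfies $W\le\alpha\,\mathrm{OPT}$. The original losses therefore sum to at most $\mathrm{OPT}$. The original switching costs sum to at most $\mu d\alpha\,\mathrm{OPT}$.

**Lower Bound.** Choose $s\le t$ and $u\neq0$ so that $v=A_t\cdots A_{s+1}u$ has norm $\mu\|u\|$. Let $\sigma$ be a uniform sign. Set $f_t(y)=\|y-\sigma v\|$, and let all other losses vanish.

Moving to $\sigma u$ in round $s$ and then following the dynamics shows that $\mathrm{OPT}\le\|u\|$. In round $t$ the learner pays at least $\|A_ty_{t-1}-\sigma v\|$. The expectation of this quantity is at least $\|v\|$, because $y_{t-1}$ is independent of $\sigma$. Scaling $u$ removes any additive constant. ∎

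### B.4 Proof of Theorem 4

We build the instance recursively, from games whose scale the player may change at a price.

A *gadget* in $\mathbb R^d$ consists of deterministic $\ell_1$-contractions $A_1,\dots,A_T$ and a finitely supported random sequence of closed convex cones $K_1,\dots,K_T\subseteq[0,\infty)\times\mathbb R^d$. The last cone has the form
$$
K_T=\{(m,\,mX\mathbf e_1):m\ge0\},
$$
where $\mathbf e_1$ is the first coordinate vector and $X>0$ is the random *output*.

A *play* starts from some $m_0\ge0$ and $y_0=0$, and satisfies $(m_t,y_t)\in K_t$ for $t\ge1$. It is *online* if $m_0$ is fixed and $(m_t,y_t)$ is a function of $K_1,\dots,K_t$. Put
$$
\mathrm{mov}=\sum_t\|y_t-A_ty_{t-1}\|_1,\qquad\mathrm{var}=\sum_t|m_t-m_{t-1}| .
$$
The gadget has *value* $\rho$ if the following two conditions hold.

1. We have $\mathbb EX=1$, and every realization admits a play with $m_t\equiv1$ and $\mathrm{mov}=X$.
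2. For some finite $\Lambda\ge0$, every online play satisfies $\mathbb E[\mathrm{mov}+\Lambda\,\mathrm{var}]\ge\rho\,m_0$.

In $\mathbb R^1$, the single cone $\{(m,m):m\ge0\}$ gives a gadget of value $1$, with $\Lambda=1$.

**Lemma 11.** *A gadget of value $\rho\ge1$ in $\mathbb R^d$ yields a gadget of value $\rho+\sqrt\rho/4$ in $\mathbb R^{d+2}$.*

**Proof.** Fix a positive integer $r\ge\Lambda/\rho$, put $\gamma=1/(2\rho)$, and let $N$ be large.

*Construction.* Write the new coordinates as $(a,b,y)$, with $y\in\mathbb R^d$. The adversary maintains two positive branch lengths $\bar a$ and $\bar b$. Put $p=a/\bar a$ and $q=b/\bar b$. Every request except the last includes the constraints
$$
p\ge0,\qquad q\ge0,\qquad p+q=m.
$$
The opening round uses the identity map, sets $\bar a=\bar b=1/2$, and requires $y=0$.

There follow $N$ blocks. Let $S_i$ be the value of $\bar a+\bar b$ after block $i$, with $S_0=1$, and put $\delta_i=\gamma S_{i-1}$. Each block consists of $r$ runs for branch $a$, followed by $r$ runs for branch $b$. An independent uniform sign $\sigma_i$ makes one branch *active* in block $i$ and the other *idle*. We describe a run for branch $a$; the other case is symmetric.

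- The run applies the maps of the old gadget to $y$ and leaves $(a,b)$ fixed.
- If the branch is idle, each request requires $y=0$.
- If it is active, the requests require $(\delta_ip/r,\,y)\in K_t$, using a fresh independent copy of the old gadget.
- After the run, a merge round applies $(a,b,y)\mapsto(a+\langle\mathbf e_1,y\rangle,\,b,\,0)$ and requires $y=0$. If the run was active with output $X$, then $\bar a$ increases by $\delta_iX/r$ in this round.

The closing round applies $(a,b,y)\mapsto(a+b,0,0)$. It requests the final ray with output $X'=\min\{\bar a,\bar b\}$.

All these maps are $\ell_1$-contractions, and their order is deterministic. An active run for branch $a$ ends at $y=(\delta_ipX/r)\mathbf e_1$, so the merge map preserves $p$ and $q$. Consequently, in every round of every block, the movement in the first two coordinates equals
$$
\bar a\,|\Delta p|+\bar b\,|\Delta q|, \tag{12}
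$$
where $\Delta$ denotes the change in that round and the lengths are the current ones.

*Offline cost.* Keep $m=1$, and put all weight on the branch that ends up shorter. In its active runs, use the scaled offline play of the old gadget. In all other runs, keep $y=0$. The opening costs $1/2$, and each active run on the chosen branch costs exactly the length that it adds. The merges and the closing round cost nothing. The total is $X'$.

*Online cost.* Condition on the history before block $i$ and on $\sigma_i$. Suppose branch $a$ is active. Let $p^0$ be the value of $p$ before the block, and let $V$ be the total variation of $p$ during the block.

Each active run starts with $y=0$ and $p\ge p^0-V$. Given the history before that run, $(\delta_ip/r,y)$ is an online play of the old gadget. Sum condition 2 over the $r$ active runs. The expected movement of $y$ during the block is at least
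$$
\rho\delta_ip^0-(\rho+\Lambda/r)\,\delta_i\,\mathbb EV\;\ge\;\rho\delta_ip^0-S_{i-1}\,\mathbb EV .
$$
Let $\bar S$ be the largest possible value of $S_N$. Since $|\Delta q|\ge|\Delta p|-|\Delta m|$, the movement (12) is at least $S_{i-1}|\Delta p|-\bar S|\Delta m|$. Adding the two bounds cancels $V$. So the expectation of $\mathrm{mov}+\bar S\,\mathrm{var}$, restricted to the block, is at least $\rho\delta_ip^0$.

The values $p^0$ and $q^0$ are chosen before $\sigma_i$ is drawn, and $p^0+q^0\ge m_0-\mathrm{var}$. Also $\sum_i\mathbb E\delta_i=\mathbb ES_N-1$ and $\rho\delta_i/2\le\bar S/4$. Averaging over the signs and summing over the blocks gives
$$
\mathbb E\big[\mathrm{mov}+(1+N/4)\,\bar S\,\mathrm{var}\big]\ge\frac{\rho\,m_0}{2}\,(\mathbb ES_N-1). \tag{13}
$$

*The gain.* The increments $S_i-S_{i-1}$ depend only on the outputs of the active copies, so they are independent of the signs. Their means are $\gamma(1+\gamma)^{i-1}$, and $\mathbb ES_N=(1+\gamma)^N$. At the end, $|\bar a-\bar b|=|\sum_i\sigma_i(S_i-S_{i-1})|$. Khintchine's inequality, followed by Jensen's inequality for the Euclidean norm, gives
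$$
\mathbb E|\bar a-\bar b|\ge\Big(\frac12\sum_{i=1}^N\gamma^2(1+\gamma)^{2i-2}\Big)^{1/2}
=\Big(\frac{(\mathbb ES_N)^2-1}{8\rho+2}\Big)^{1/2}.
$$

Divide all coordinates except $m$ by $\mathbb EX'=(\mathbb ES_N-\mathbb E|\bar a-\bar b|)/2$. By (13), the resulting gadget has value
$$
\rho\cdot\frac{\mathbb ES_N-1}{\mathbb ES_N-\mathbb E|\bar a-\bar b|}.
$$
Since $8\rho+2\le10\rho$, the lower limit of this value as $N\to\infty$ is at least
$$
\frac{\rho}{1-(10\rho)^{-1/2}}\ge\rho+\sqrt{\rho/10}>\rho+\sqrt\rho/4 .
$$
A sufficiently large $N$ proves the lemma. ∎

For $\rho\ge1$ we have $\rho+\sqrt\rho/4\ge(\sqrt\rho+1/9)^2$. Apply the lemma $k=\lfloor(d-1)/2\rfloor$ times, and add a coordinate fixed at zero if needed. This gives a gadget in $\mathbb R^d$ of value
$$
\rho\ge(1+k/9)^2\ge d^2/324 .
$$

Fix $m>0$, and let $f_t$ be the $\ell_1$-distance to the nonempty closed convex set $\{y:(m,y)\in K_t\}$. Condition 1 gives $\mathbb E\,\mathrm{OPT}\le m$.

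Given a learner, let $y'_t$ be a point of this set nearest to its decision $y_t$. Put $y'_0=0$ and $f_0=0$. Then
$$
\|y'_t-A_ty'_{t-1}\|_1\le\|y_t-A_ty_{t-1}\|_1+f_t(y_t)+f_{t-1}(y_{t-1}).
$$
Conditional on the learner's randomness, $(m,y'_t)$ is an online play with $\mathrm{var}=0$. Its movement is at most twice the learner's cost. By condition 2, the expected cost is at least $\rho m/2$. Letting $m\to\infty$ gives $\mathrm{CR}\ge\rho/2\ge d^2/648$. ∎

## Appendix C. Omitted Details for Section 5

### C.1 Proof of Theorem 5

**The Euclidean Instance.** By (7) and the choice of $p_t$, every $(z',z)\in R_t$ satisfies
$$
|\Gamma_tz-M_t\Gamma_{t-1}z'-b_t|\le\alpha\,\ell_t(z-p_t)\le2\alpha\,\ell_t(\zeta_t+z). \tag{14}
$$

Suppose $\Gamma_ta=0$. Then $\|a\|_t^+\le\kappa\|a\|_t^-=0$ by (6). So $g_t(a)=0$, and if $t<T$, there is a pair $(a,a')\in R_{t+1}$ with $\ell_{t+1}(a')\le g_{t+1}(a')=0$. Hence $F_t(z+a)=F_t(z)$ for all $z\in Z_t$. It follows that $f_t(\Gamma_tz)=F_t(z)$.

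Write $z^*_t=\zeta_t+v_t$, where $v$ is a path. Put $J^*=\sum_tc_t(z_t^*)$ and $P^*=\sum_t\ell_t(z_t^*)$. For $t<T$ we have $\phi_t(v_t)\le\ell_{t+1}(z^*_{t+1})$. Evaluating the Euclidean instance at the sequence $\Gamma_tv_t$ and using (14), we get
$$
W\le\eta J^*+4\alpha P^*. \tag{15}
$$

**Bounding the Jumps.** We have $\Gamma_t\hat z_t=P_ty_t$, $M_t=P_tM_tP_{t-1}$ and $P_tb_t=b_t$. Therefore
$$
\Gamma_t\hat z_t-M_t\Gamma_{t-1}\hat z_{t-1}-b_t=P_t(y_t-M_ty_{t-1}-b_t).
$$
Combine this with (6), and with (14) for the pair $(\hat z_{t-1},\tilde z_t)$. The result is
$$
\|\hat z_t-\tilde z_t\|_t^-\le|y_t-M_ty_{t-1}-b_t|+2\alpha\,\phi_{t-1}(\hat z_{t-1}).
$$
Put $\hat J=\sum_tc_t(\zeta_t+\hat z_t)$ and $\Phi=2\alpha\sum_t\phi_t(\hat z_t)$. Since $\zeta_1=0$, we have $\phi_0(0)=0$. Theorem 1 now gives
$$
\eta\hat J+\Phi\le W,\qquad\sum_t\|\hat z_t-\tilde z_t\|_t^-\le nW+\Phi. \tag{16}
$$

**Bounding the Actual Cost.** Define
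$$
\bar z_t=\tilde z_t-\sum_{s<t}e_t^s=\hat z_t-\sum_{s\le t}e_t^s .
$$
The first expression is known before round $t$. Moreover,
$$
(\bar z_{t-1},\bar z_t)=(\hat z_{t-1},\tilde z_t)-\sum_{s<t}(e^s_{t-1},e^s_t)\in R_t .
$$
So $\bar z$ is a path, and the controls played by Algorithm 1 produce $z_t=\zeta_t+\bar z_t$. Assumption 1, the definition of $\kappa$ and (16) give
$$
\sum_tc_t(z_t)\le\hat J+\sum_s\sum_{t\ge s}g_t(e^s_t)=\hat J+\sum_s\|\hat z_s-\tilde z_s\|_s^+\le\hat J+\kappa\Phi+n\kappa W .
$$
Since $\eta\kappa\le1$, we have $\hat J+\kappa\Phi\le W/\eta$. Also $n\kappa=\varepsilon/\eta$. Using (15),
$$
\sum_tc_t(z_t)\le(1+\varepsilon)\frac W\eta\le(1+\varepsilon)\Big(J^*+\frac{8\pi n^2\kappa}{\varepsilon}P^*\Big).
$$
The theorem follows because $16\pi<51$. ∎

### C.2 Proof of Theorem 6

**Upper Bound.** We may assume $\kappa<\infty$. Take $\varepsilon=1$ in Theorem 5 and use $\ell_t\le c_t$. The ratio is at most $2+51n^2\kappa\le53n^2\kappa$.

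**Lower Bound.** Fix $t$ and $z=(x,u)\in Z_t$, and draw a uniform sign $\sigma$. The adversary plays as follows.

- For $s<t$, it sets $c_s=\ell_s$ and $w_s=0$.
- In round $t$, it sets $c_t=\max\{\ell_t,\ g_t(\cdot-\sigma z)\}$ and $w_t=-\sigma(A_tx+B_tu)$.
- For $s>t$, it sets $c_s=g_s$ and $w_s=0$.

These costs satisfy both assumptions, because $\ell_s\le g_s$. The comparator follows a cheapest path to $\sigma z$. The disturbance then returns it to the origin, where it stays. Thus $\mathrm{OPT}\le\|z\|_t^-$.

The controller's pair $z_t$ lies in $Z_t$ and is independent of $\sigma$. The sequence $z_t-\sigma z,\ z_{t+1},\dots,z_T$ is free. Hence the controller pays at least $\|z_t-\sigma z\|_t^+$. By the triangle inequality, the expectation of this quantity is at least $\|z\|_t^+$.

Scaling $z$ shows that a $\rho$-competitive controller can exist only if $\|z\|_t^+\le\rho\|z\|_t^-$ for all $t$ and $z$. So $\rho\ge\kappa$.

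**Optimality of the Factor.** Take the matrices and losses of Theorem 4. Set $B_t=I$, $w_t=0$, and
$$
c_t(x,u)=\|u\|_1+f_t(A_tx+u),\qquad\ell_t(x,u)=\|u\|_1,\qquad g_t(x,u)=\|x\|_1+2\|u\|_1 .
$$
Both assumptions hold. A controller gives a learner for (2) with the same cost, through $y_t=x_{t+1}$. Hence $\mathrm{CR}\ge d^2/648$.

Since the $A_t$ are contractions, $\|z\|_t^-\ge\|z\|_1$. To recover from $z$, let $x'=A_tx+u$ and, if $t<T$, apply the control $-A_{t+1}x'$. This gives $\|z\|_t^+\le2\|z\|_1+3\|x'\|_1\le5\|z\|_1$. So $\kappa\le5$. ∎

### C.3 Proof of Corollary 7

All implicit constants below are independent of $t$ and $T$. Put $\mu_T=1+\max_{0\le t\le T}\|A_0^t\|_{\rm op}$. By controllability, any state can be steered to zero in $d_x$ rounds, at a cost proportional to its length. Since $g_t$ is a fixed norm, it follows that $\|z\|_t^+\asymp|z|$.

Split the state into its unobservable component $x^0$ and a complementary component $x^1$. Free trajectories obey
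$$
x^0_{s+1}=A_0x^0_s+A'x^1_s+B'u_s,\qquad x^1_{s+1}=A''x_s^1+B''u_s,\qquad Cx_s=C''x_s^1,
$$
where $(C'',A'')$ is observable. By pole placement, some matrix $K$ makes $A''-KC''$ nilpotent. Rewrite the second equation as
$$
x^1_{s+1}=(A''-KC'')x_s^1+KCx_s+B''u_s .
$$
This gives $\sum_{s\le t}|x_s^1|\lesssim\sum_{s\le t}\ell_s(z_s)$. The first equation then gives $|z_t|\lesssim\mu_T\sum_{s\le t}\ell_s(z_s)$. Hence $\kappa\lesssim\mu_T$.

Conversely, any unobservable unit vector $v$ can be reached in round $d_x+1$ at cost $O(1)$. Zero controls then carry it to $A_0^jv$ at no further charge. For $T>d_x$, this and $\kappa\ge1$ give $\kappa\gtrsim\mu_{T-d_x-1}\gtrsim\mu_T$. For $T\le d_x$, the bound $\kappa\ge1$ suffices. Theorem 6 completes the proof. ∎

### C.4 Proof of Corollary 8

Use the shift register $x_t=(y_{t-m},\dots,y_{t-1})$ with control $u_t=y_t$ and no disturbances. Then $n=(m+1)d$. Let $\ell_t$ be the switching cost, and let $g_t(z)=(L+\lambda D)\sum_{i=0}^m\|y_{t-i}\|$. Both assumptions hold.

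Put $a=\max_{0\le i\le m}\|y_{t-i}\|$. The definition of $\mu$ gives $\|z\|_t^-\ge\lambda a/\mu$. Continuing with zero decisions gives $\|z\|_t^+\le(m+1)^2(L+\lambda D)\,a$. Thus $\kappa\le(m+1)^2(D+L/\lambda)\mu$, and Theorem 6 gives the upper bound.

For the lower bound, take a sequence $v$ and a round $t$ that attain $\mu$. Set $f_t=L\|y_t-\sigma v_t\|$ for a uniform sign $\sigma$, and let all other losses vanish. The sequence $\sigma v$ costs at most $\lambda$, while the learner's expected cost is at least $L\mu$. Scaling $v$ removes any additive constant. ∎

## References

- N. Agarwal, B. Bullins, E. Hazan, S. Kakade, and K. Singh. Online control with adversarial disturbances. *ICML*, 2019.
- O. Anava, E. Hazan, and S. Mannor. Online learning for adversaries with memory: Price of past mistakes. *NIPS*, 2015.
- C. J. Argue, A. Gupta, G. Guruganesh, and Z. Tang. Chasing convex bodies with linear competitive ratio. *SODA*, 2020.
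- S. Boyd and J. Doyle. Comparison of peak and RMS gains for discrete-time systems. *Systems & Control Letters*, 1987.
- S. Bubeck, Y. T. Lee, Y. Li, and M. Sellke. Competitively chasing convex bodies. *STOC*, 2019.
- S. Bubeck, C. Coester, and Y. Rabani. The randomized $k$-server conjecture is false! *STOC*, 2023.
- N. Christianson. A linear lower bound for convex body chasing in every norm. arXiv:2610.32670, 2026.
- J. Friedman and N. Linial. On convex body chasing. *Discrete & Computational Geometry*, 1993.
- G. Goel, N. Agarwal, K. Singh, and E. Hazan. Best of both worlds in online control: Competitive ratio and policy regret. *L4DC*, 2023.
- G. Goel and B. Hassibi. Competitive control. *IEEE Transactions on Automatic Control*, 2023.
- G. H. Hardy, J. E. Littlewood, and G. Pólya. *Inequalities*, second edition. Cambridge University Press, 1952.
- Y. Lin, Y. Hu, G. Shi, H. Sun, G. Qu, and A. Wierman. Perturbation-based regret analysis of predictive control in linear time varying systems. *NeurIPS*, 2021.
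- G. Pisier. *Factorization of Linear Operators and Geometry of Banach Spaces*. AMS, 1986.
- H. Qiu, A. Jacobsen, E. Esposito, and M. Zhang. Parameter-free dynamic regret: Time-varying movement costs, delayed feedback, and memory. arXiv:2602.06902, 2026.
- O. Sabag, G. Goel, S. Lale, and B. Hassibi. Regret-optimal controller for the full-information problem. *ACC*, 2021.
- M. Sellke. Chasing convex bodies optimally. *SODA*, 2020.
- G. Shi, Y. Lin, S.-J. Chung, Y. Yue, and A. Wierman. Online optimization with memory and competitive control. *NeurIPS*, 2020.
- S. J. Szarek. On the best constants in the Khinchin inequality. *Studia Mathematica*, 1976.
- Y. Xu. Online control via counterfactual tracking. arXiv:2607.13029, 2026.
- P. Zhao, Y.-H. Yan, Y.-X. Wang, and Z.-H. Zhou. Non-stationary online learning with memory and non-stochastic control. *Journal of Machine Learning Research*, 24, 2023.
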